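# Permutation-Based SGD in One Dimension: How Fast Is Optimal?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rajput, Lee and Papailiopoulos proved that well-chosen permutations make constant step size SGD converge exponentially fast on 1-dimensional strongly convex finite sums whose convex components have Lipschitz second derivatives. After $K$ epochs their exponent is at most $K/(16\kappa^2)$, where $\kappa$ is the condition number, regardless of the number $n$ of components. How large can the exponent be? We first show that, under the same assumptions, a constant step size tuned to the instance multiplies it by $\Omega(n)$. The error becomes $e^{-\Omega(nK/\kappa)}$ for quadratics, and more generally when the second derivatives vary slowly. We then show that this rate is optimal, and that tuning is needed to attain it. Finally, we prove that exponential convergence requires no assumption on second derivatives. For a fixed condition number, the best worst-case error in one dimension is therefore $e^{-\Theta(nK)}$.

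## 1 Introduction

Consider minimizing the average of $n$ functions,
$$F(x)=\frac1n\sum_{i=1}^n f_i(x).$$
Permutation-based SGD makes $K$ passes, or epochs, over the components. Epoch $k$ takes a permutation $\sigma^k$ of $\{1,\dots,n\}$ and computes
$$x_t^k=x_{t-1}^k-\alpha f'_{\sigma_t^k}(x_{t-1}^k),\qquad t=1,\dots,n,$$
after which $x_0^{k+1}=x_n^k$. The step size $\alpha>0$ stays constant.

Random permutations give errors that decay polynomially in $K$. Rajput et al. (2022, Theorem 1) found that in one dimension the best permutations do far better. They proved an error bound of $O(D)e^{-C_0K}$, where
$$C_0=\frac{\mu^2}{16(L^2+L_HG)},\qquad G=G^*+2DL. \tag{1}$$
Here $\mu$, $L$ and $L_H$ are the constants of strong convexity, smoothness and Hessian-smoothness. The constant $G^*$ bounds the component gradients at the minimizer, and $D$ bounds the initial distance.

This result raises two questions. Its exponent does not grow with $n$, although an epoch contains $n$ steps. Can every step contribute? The proof also relies on Lipschitz second derivatives. Is that assumption needed?

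**Our Contributions:** We answer both questions. Under the assumptions of Rajput et al., Theorem 1 gives an exponent of order $nK/\kappa$ whenever $L_HG^*=O(\mu L)$. One step on a single component is then worth, up to a constant, one step of full gradient descent. Theorem 3 shows that this is optimal.

The step size in Theorem 1 is tuned to the instance. Theorem 4 shows that this is unavoidable: on a simple quadratic, almost every step size gives an exponent of at most $K\log n$. With an explicit step size we can still replace $\kappa^2$ by $\kappa$ (Theorem 2). Theorem 5 removes Hessian-smoothness altogether.

| Result | Hessian-smoothness | Step size | Exponent per epoch |
|---|---|---|---|
| Rajput et al. (2022) | assumed | explicit | $\min\{1/\kappa^2,\ \mu^2/(L_HG)\}$ |
| Theorem 1 | assumed | tuned | $\min\{n/\kappa,\ n\mu^2/(L_HG^*)\}$ |
| Theorem 2 | assumed | explicit | $\min\{1/\kappa,\ n\mu^2/(L_HG^*)\}$ |
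| Theorem 5 | not assumed | tuned | $1/\kappa^2$, and $n/\kappa^3$ if $n\gtrsim\kappa^2$ |
| Theorem 3 | holds | any | at most $n/\kappa$ |
| Theorem 4 | holds | almost every $\alpha<1/L$ | at most $\log n$ |

*Table 1: Exponents up to absolute constants. Theorem 1 and the rate $n/\kappa^3$ need a logarithmic number of epochs.*

Like the theorem they improve, our upper bounds are existence results. The absolute constants in Theorems 1 and 5 are very small, so those theorems improve orders of growth. Theorem 2 improves (1) numerically for every $n\ge5$.

**Notation:** We write $u_+=\max\{u,0\}$. Logarithms are natural.

## 2 Related Work

For random reshuffling on smooth strongly convex sums, the squared error is $\widetilde O(1/nK^2)$ (Nagaraj et al., 2019; Ahn et al., 2020; Mishchenko et al., 2020). Under a Lipschitz Hessian, Li (2026) improves this to $\widetilde O(1/n^2K^2+1/nK^3)$, which matches the lower bound of Safran and Shamir (2020). Emmanouilidis (2027) surveys the area.

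Later work on designed permutations has concentrated on polynomial rates in higher dimensions. Lu et al. (2022) balance gradients to obtain $\widetilde O(1/n^2K^2)$, up to a herding constant. Kim et al. (2025) balance the gradients at the minimizer, and obtain this rate with few epochs when the components are strongly convex. Cha et al. (2023) prove an $\Omega(1/n^2K^2)$ lower bound in dimension four, for all permutations and all constant step sizes. Tuning the step size therefore cannot give exponential rates in general dimension. In one dimension, (1) is the best exponent we know of.

We use several existing ideas. Rajput et al. (2022) introduced the strategy of finding one run that ends exactly at the minimizer and coupling all other runs to it. Our Lemmas 3 and 4 sharpen their two steps. Tracking prefix sums of gradients at the minimizer follows Mishchenko et al. (2020), and ordering components by vector balancing follows Lu et al. (2022) and Kim et al. (2025). Theorem 4 views SGD as an iterated function system, as in Camuto et al. (2021), and uses a simple form of the transversality method (Pollicott and Simon, 1995). The new ingredients are Lemmas 2, 5 and 6.

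## 3 Preliminaries

All functions are defined on $\mathbb R$. We use the assumptions of Rajput et al. (2022).

**Assumption 1 (Component convexity).** Each $f_i$ is convex.

**Assumption 2 (Component smoothness).** Each $f_i'$ is $L$-Lipschitz.

**Assumption 3 (Objective strong convexity).** $F$ is $\mu$-strongly convex.

**Assumption 4 (Component Hessian-smoothness).** Each $f_i''$ exists and is $L_H$-Lipschitz.

Let $x^*$ minimize $F$, and put $\kappa=L/\mu$ and $G^*=\max_i|f_i'(x^*)|$. For a given step size, a given sequence of $K$ permutations and $D>0$, define
$$\mathrm{Err}_D=\max_{|x_0^1-x^*|\le D}|x_n^K-x^*|.$$
As in the earlier theorem, one step size and one sequence must serve all these initializations. Landing on $x^*$ from a single starting point is not enough.

The main text gives proof sketches. Complete proofs are in the appendices.

## 4 Optimal Exponential Convergence in 1-Dimension

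**Theorem 1.** *Let Assumptions 1–4 hold, and put*
$$\lambda=\frac{n\mu^2}{\mu L+L_HG^*}.$$
*There is a step size $\alpha\le1/(2L)$ with the following property. For every $K$ there are permutations $\sigma^1,\dots,\sigma^K$ such that, for all $D\ge G^*/(2L)$,*
$$\mathrm{Err}_D\le2D\,e^{-c\lambda K}\qquad\text{if }K\ge4\log(1+9L_HD/\mu),$$
*and $\mathrm{Err}_D\le2De^{-c\min\{\lambda,1\}K}$ with no condition on $K$. Here $c>0$ is an absolute constant.*

The ratio $\lambda/C_0$ is always at least $16n$. If $L_HG^*\le\mu L$, it is at least $8n\kappa$. For quadratics, the condition on $K$ is empty and $\lambda=n/\kappa$. The step size depends on neither $K$ nor the initialization.

**Proof sketch.** Rajput et al. construct their exact run backwards, using the fact that the images of an interval under different permutations cover that interval. This can fail when an epoch contracts strongly, which is the regime we need. We instead construct two permutations such that a run from $x^*$ ends on one side of $x^*$ with one step size, and on the other side with a step size larger by a constant factor. At some intermediate step size the run returns exactly to $x^*$. Repeating the two permutations gives a periodic run, and this run attracts all others.

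When the step size has to be given by a formula, we have the following.

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\alpha=\min\{\frac1{4nL},\frac{\mu}{80L_HG^*}\}$. For every $K$ there are permutations such that, for all $D>0$,*
$$\mathrm{Err}_D\le(D+6\alpha G^*)e^{-CK},\qquad C=\min\Big\{\frac1{8\kappa},\ \frac{n\mu^2}{160L_HG^*}\Big\}.$$

## 5 Lower Bounds in 1-Dimension

The exponent $nK/\kappa$ cannot be improved.

**Theorem 3.** *For every $n$ and every $L\ge8\mu$, there is an instance satisfying Assumptions 1–4, with $G^*=0$ and $L_H\le L$, such that for all step sizes, all $K$ and all permutations,*
$$\mathrm{Err}_3\ge e^{-8nK/\kappa}.$$

**Proof sketch.** This is the classical obstruction for gradient descent. A steep region rules out large steps, and a flat region makes small steps slow.

The next theorem explains why Theorem 1 tunes the step size.

**Theorem 4.** *Let $n\ge100$ and $D>0$. Let $f_1(x)=\frac L2x^2+(n-1)x$, and $f_i(x)=\frac L2x^2-x$ for $i\ge2$. For Lebesgue-almost every $\alpha\in(0,1/L)$ there is a $c'>0$ such that, for all $K$ and all permutations,*
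$$\mathrm{Err}_D\ge c'n^{-K}.$$
*The exceptional set of values of $\alpha L$ depends only on $n$.*

On this instance Theorem 1 gives $e^{-cnK}$, so for large $n$ its step size lies in a null set. Moreover, given any fixed $\alpha<1/L$, we can replace $L$ in the instance by a number in $[L/2,L]$ for which $\alpha$ is not exceptional. Hence no formula in $n,\mu,L,L_H,G^*$ can supply the step size of Theorem 1.

**Proof sketch.** Only the position of $f_1$ matters, so there are $n^K$ distinct runs. Once an epoch contracts by a factor of more than $n$, the set of step sizes served by each run shrinks faster than the number of runs grows.

## 6 Exponential Convergence without Hessian-Smoothness

**Theorem 5.** *Let Assumptions 1–3 hold. For every $K$ and every $D\ge G^*/(2L)$, there are a step size $\alpha\le1/(2L)$ and permutations such that*
$$\mathrm{Err}_D\le6D\exp\Big(-\frac{K}{6400\,\kappa^2}\Big).$$
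*If $n\ge10^{10}\kappa^2$ and $K\ge16+2\log\kappa$, they can be chosen so that*
$$\mathrm{Err}_D\le6D\exp\Big(-\frac{nK}{10^9\kappa^3}\Big).$$

The first bound has the order that (1) gives for quadratics, but it also covers components without a second derivative. Theorems 3 and 5 together identify the worst-case rate $e^{-\Theta(nK)}$ under Assumptions 1–3, for each fixed $\kappa\ge8$ and $K\ge16+2\log\kappa$. Component convexity cannot be dropped as well, by Theorem 3 of Rajput et al. (2022).

**Proof sketch.** Without Assumption 4, two coupled runs need not approach each other, because each component may be flat exactly where it is evaluated. Random permutations do bring them together, with a failure probability much smaller than the final distance. A union bound then gives one sequence that contracts for a whole interval of step sizes. We append permutations that send a reference run either very close to $x^*$, or to opposite sides of $x^*$ at the two ends of this interval. The step size is chosen last.

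## 7 Conclusion and Future Work

In one dimension, optimal permutations and a suitable constant step size make SGD converge exponentially in the number of iterations $nK$, and Lipschitz second derivatives are not needed for this. Three questions remain. Under Assumptions 1–3 alone, our upper and lower bounds on the exponent differ by a factor $\kappa^2$ for large $n$. For explicit step sizes, we have not shown that the factor $\log n$ allowed by Theorem 4 is attainable. Finally, our constructions use the gradients at $x^*$, and we do not know how much of the speedup survives when the order must be computed from observed gradients.

## Appendix A: Permutations in One Epoch

Appendices A, B and E use the following conventions. Assumptions 1–3 hold and $\alpha L\le1/2$. We translate so that $x^*=0$, and write
$$a_i=f_i'(0),\qquad\psi_i(x)=f_i'(x)-a_i.$$
Then $\sum_ia_i=0$ and $\sum_i\psi_i=nF'$. Each $\psi_i$ is nondecreasing, is $L$-Lipschitz, and vanishes at $0$.

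In the rescaled variable $u=x/\alpha$, a step on $f_i$ is
$$u\mapsto u-a_i-\psi_i(\alpha u).$$
This is an increasing bijection with difference quotients in $[1-\alpha L,1]$.

A *word* $w$ is a finite sequence of permutations. Let $U_w^\alpha$ be the map that it induces on $u$. This map is increasing, is 1-Lipschitz, and depends continuously on $\alpha$. The *prefix sums* of a permutation $\sigma$ are $B_t=\sum_{s\le t}a_{\sigma_s}$ for $0\le t\le n$. They satisfy $B_0=B_n=0$ and $|B_t|\le nG^*/2$.

**Lemma 1.** *Let the prefix sums of $\sigma$ lie in $[b_-,b_+]$. Let $u_0,\dots,u_n$ be the iterates of an epoch using $\sigma$, and put $Z_t=u_t+B_t$.*

*(a) Every $Z_t$ lies in the convex hull of $\{u_0,b_-,b_+\}$.*

*(b) We have*
$$(u_n-b_+)_+\le\frac{(u_0-b_+)_+}{1+\alpha n\mu},\qquad(b_--u_n)_+\le\frac{(b_--u_0)_+}{1+\alpha n\mu}.$$

*Proof.* For some $\rho_t\in[0,1/2]$,
$$Z_t=Z_{t-1}-\psi_{\sigma_t}(\alpha u_{t-1})=(1-\rho_t)Z_{t-1}+\rho_tB_{t-1}.$$
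This gives (a).

For (b), suppose that $d=u_n-b_+>0$. Once $Z_t\le b_+$, it stays so. Hence all $Z_t$ exceed $b_+$, and they are nonincreasing. It follows that $u_t=Z_t-B_t\ge d$ for all $t$, so
$$u_0-u_n\ge\sum_i\psi_i(\alpha d)\ge\alpha n\mu d.$$
This is the first inequality. The second is symmetric. ∎

We fix a permutation $\sigma_+$ with prefix sums in $[0,2G^*]$, constructed as follows. If the current sum is below $G^*$ and a nonnegative $a_i$ remains, take it. Otherwise take a nonpositive $a_i$. The sum cannot fall below $0$: when only negative terms remain, it decreases to its final value $0$.

The reverse permutation $\sigma_-$ has prefix sums in $[-2G^*,0]$. Write $U_\pm$ for the two epoch maps. By Lemma 1,
$$U_+(0)\in[0,2G^*],\qquad U_-(0)\in[-2G^*,0],$$
and both maps preserve $[-R,R]$ whenever $R\ge2G^*$. The reflection $f_i(x)\mapsto f_i(-x)$ exchanges the roles of $\sigma_+$ and $\sigma_-$.

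## Appendix B: Proof of Theorems 1 and 2

We state three lemmas, deduce the theorems, and then prove the lemmas.

**Lemma 2 (Two epochs change the sign).** *Let $G^*>0$. Suppose that positive numbers $\alpha_1,\alpha_2,\mu_0,L_0$ satisfy*
$$\alpha_2L\le\tfrac18,\qquad\alpha_1L_0\le10^{-6}\alpha_2\mu_0,\qquad\alpha_1n\mu_0\ge1000,$$
*and that $\mu_0\le F'(x)/x\le L_0$ for $0<|x|\le32\alpha_2G^*$. Then there is a word $v$ of two permutations, with prefix sums in $[-4000G^*,4000G^*]$, such that*
$$U_v^{\alpha_1}(u)\,U_v^{\alpha_2}(u')\le0\qquad\text{for all }u,u'\in[-3G^*,3G^*].$$

Lemma 2 does not use Assumption 4.

**Lemma 3 (Small steps reach the minimizer).** *Let Assumption 4 hold, and suppose that $\alpha nF''(0)\le1/4$ and $80\alpha L_HG^*\le\mu$. For every $K$, some run of $K$ epochs starts within $6\alpha G^*$ of $0$, stays within $8\alpha G^*$ of $0$, and ends at $0$.*

**Lemma 4 (Attraction).** *Let Assumption 4 hold, and put $\Lambda=\alpha n\mu$. Suppose that every iterate $z$ of a reference run satisfies $L_H|z|\le\mu/10$. Let $d_k$ be its distance, after $k$ epochs, from another run with the same step size and permutations. Then*
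$$d_k\le e^{-\min\{\Lambda,1\}/2}d_{k-1}.$$
*If $L_Hd_{k-1}\le2\mu/5$, then also $d_k\le e^{-\Lambda/2}d_{k-1}$.*

### B.1 Deducing the theorems

The step size of Theorem 2 satisfies the conditions of Lemma 3, and has $\Lambda\le1/4$. Applying Lemma 4 to the run from Lemma 3 proves Theorem 2, with $C=\Lambda/2$.

For Theorem 1, put $h=F''(0)\ge\mu$ and
$$\bar\alpha=\frac{10^{-5}\mu}{\mu L+L_HG^*}.$$
We claim that some $\alpha\in[10^{-11}\bar\alpha,\bar\alpha]$ admits, for every $K$, a run that ends at $0$ and stays within $8000\bar\alpha G^*$ of $0$. If $G^*=0$, take the constant run. Otherwise there are two cases.

* **Case $\bar\alpha nh<2\cdot10^{10}$.** Apply Lemma 3 with $\alpha=10^{-11}\bar\alpha$.

* **Case $\bar\alpha nh\ge2\cdot10^{10}$.** For $|x|\le32\bar\alpha G^*$ we have $|F''(x)-h|\le\mu/10$. Hence Lemma 2 applies with $\alpha_2=\bar\alpha$, $\alpha_1=10^{-7}\bar\alpha$, $\mu_0=h/2$ and $L_0=2h$. By the intermediate value theorem, $U_v^\alpha(0)=0$ for some $\alpha\in[\alpha_1,\alpha_2]$. Repeating $v$ from $0$ gives a periodic run, and Lemma 1(a) gives $|u|\le8000G^*$ along it. Take $K$ consecutive epochs of this run that end at $0$.

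This proves the claim. The reference run satisfies $L_H|z|\le\mu/10$ and $|z|\le0.08\,G^*/L\le D$. Lemma 4 therefore applies with $d_0\le2D$ and $\Lambda\ge10^{-16}\lambda$, and gives
$$\mathrm{Err}_D\le2De^{-\min\{\Lambda,1\}K/2}.$$
This is the unconditional bound. It also gives the first bound when $\Lambda\le1$.

Suppose now that $\Lambda>1$. Put $\xi=L_HD/\mu$ and $j=\lceil2\log\max\{1,5\xi\}\rceil$. After $j$ epochs, $L_Hd_j\le2\mu/5$. Also $2j\le4\log(1+9\xi)\le K$, because $5\sqrt e<9$. The second part of Lemma 4 now gives $d_K\le2De^{-\Lambda K/4}$. Theorem 1 follows with $c=10^{-17}$. ∎

### B.2 Proof of Lemma 2

Put $\delta=1/100$, $r=3200$ and $N=n-r$. The hypotheses imply $\mu_0\le\min\{L,L_0\}$, and hence
$$\alpha_1\le10^{-6}\alpha_2,\qquad\alpha_1L\le1.25\cdot10^{-7},\qquad n\mu_0\ge8\cdot10^9L.$$
In particular, $N\ge n/2\ge40$ and $rL\le n\mu_0/2$.

**Step 1: Heavy and light components.** Call the $r$ indices with the largest $|a_i|$ *heavy*, and the other $N$ indices *light*. Let $H_-$ list the heavy indices with $a_i<0$, and let $H_+$ list the remaining heavy indices. Put
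$$m=-\sum_{i\in H_-}a_i,\qquad m'=\sum_{i\in H_+}a_i.$$
The statement is invariant under reflection, so assume $m\ge m'$. Then $G^*\le m\le rG^*$. The light $a_i$ sum to $m-m'$, and each satisfies $|a_i|\le2m/r$.

We use the Steinitz lemma in the form of Grinberg and Sevast'yanov (1980): *in a $d$-dimensional normed space, finitely many vectors of norm at most $1$ with sum $0$ can be ordered so that every partial sum has norm at most $d$.*

Define three test points,
$$x_1=\alpha_2\delta m,\qquad x_2=3\alpha_1m,\qquad x_3=-\alpha_1m/20.$$
All three have absolute value at most $\alpha_2\delta m\le32\alpha_2G^*$. As $i$ ranges over the light indices, each coordinate of
$$\big(a_i,\ \psi_i(x_1),\ \psi_i(x_2),\ \psi_i(x_3)\big)$$
lies in an interval of length $\delta m/8$. Subtract the mean vector and apply the Steinitz lemma in $\ell_\infty^4$. In the resulting order, the sum of each coordinate over any cyclically consecutive block $I$ is within $\delta m$ of $|I|/N$ times its total.

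Rotate this order so that it starts just after a minimum of the partial sums of the $a_i$. Call the result $Q$, and write $Q(s,t]$ for its entries in positions $s+1,\dots,t$. Since $m-m'\ge0$, the partial sums $S_s$ of the $a_i$ along $Q$ satisfy
$$S_s\ge0,\qquad|S_s-(m-m')s/N|\le\delta m.\tag{2}$$

At each test point, $\sum_{i\text{ light}}\psi_i(x_j)/x_j$ lies in $[n\mu_0/2,\,nL_0]$. Let $\ell=\lceil800/(\alpha_2\mu_0)\rceil$, so that $\ell\le900/(\alpha_2\mu_0)\le N/10$. Every block $I$ of $\ell$ consecutive entries of $Q$ satisfies
$$\sum_{i\in I}\psi_i(x_1)\ge\tfrac12\ell\mu_0\alpha_2\delta m-\delta m\ge3m,\tag{3}$$
$$\sum_{i\in I}\psi_i(x_2)\le6\ell L_0\alpha_1m+\delta m\le2\delta m.\tag{4}$$
Every block $I$ with $|I|\ge N/8$ satisfies
$$\sum_{i\in I}\psi_i(x_3)\le-\frac{\alpha_1n\mu_0m}{320}+\delta m\le-3.1\,m.\tag{5}$$

**Step 2: Running backwards.** We list indices in reverse time and follow the preimage $y$ of $0$, starting from $y=0$. Let $B$ be the sum of the $a_i$ listed so far, and put $W=y-B$. Undoing a step on $f_i$ gives
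$$y-\psi_i(\alpha y)=y_{\rm old}+a_i=W_{\rm old}+B,\qquad W=W_{\rm old}+\psi_i(\alpha y).\tag{6}$$
Thus $y$ has the sign of $W_{\rm old}+B$, and
$$|W_{\rm old}+B|\le|y|\le2|W_{\rm old}+B|.\tag{7}$$
Superscripts $(1)$ and $(2)$ refer to the step sizes $\alpha_1$ and $\alpha_2$.

**Step 3: The word.** Let $T=\lfloor N/2\rfloor$ if $m'\le m/2$, and let $T=N-\ell$ otherwise. Run (6) along $Q(0,T]$ with step size $\alpha_1$. If $W^{(1)}$ reaches $\delta m$, let $t$ be the first position where $W^{(1)}\ge\delta m$, and call this a *crossing*. Otherwise let $t=T$.

If $m'>m/2$ and there is no crossing, use the reverse-time list
$$Q(0,t],\ H_+,\ Q(t,N],\ H_-\quad\big|\quad H_-,\ Q(0,N],\ H_+.$$
In all other cases, use
$$Q(0,t+\ell],\ H_-,\ Q(t+\ell,N],\ H_+\quad\big|\quad H_-,\ Q(0,N],\ H_+.$$
Each half is a permutation. The word $v$ is the list read backwards.

By (2), $-m\le B\le1.01m$ throughout. The forward prefix sums are the negatives of these values, which gives the stated bound on them.

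Call the block $Q(t,t+\ell]$ of the first half the *window*. Up to the end of the window, $B\ge0$. By (6), both runs have $y\ge0$ and nondecreasing $W\ge0$ on this part of the list. For $y\ge0$ we have $y-\psi_i(\alpha_2y)\le y-\psi_i(\alpha_1y)$, and both sides increase in $y$. Induction therefore gives $y^{(2)}\ge y^{(1)}$ on this part, and hence $W^{(2)}\ge W^{(1)}$.

**Step 4: The larger step size.** At every step of the window, $W^{(2)}_{\rm old}+B\ge\delta m$. There are three cases.

* If there is a crossing, then $W^{(2)}_{\rm old}\ge W^{(1)}_{\rm old}\ge\delta m$.
* If there is none and $m'>m/2$, then $B\ge m'$.
* If there is none and $m'\le m/2$, then $B\ge m/4-\delta m$ by (2).

By (7), $\alpha_2y^{(2)}\ge x_1$ in the window. By (3), $W^{(2)}\ge3m$ at its end. Since $B\ge-m$, all later values of $y^{(2)}$ are positive, and $W^{(2)}$ does not decrease. At the end of the list $B=0$, so $y^{(2)}\ge3m$.

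**Step 5: The smaller step size.** Whenever $W^{(1)}_{\rm old}\le4\delta m$, (7) gives $y^{(1)}\le3m$. The step then adds at most $\psi_i(x_2)\le3\alpha_1Lm$ to $W^{(1)}$. We account for three contributions.

* Just before position $t$ of $Q$ in the first half, $W^{(1)}<\delta m$.
* The step at position $t$ and the $2r$ heavy steps add at most $(2r+1)\cdot3\alpha_1Lm\le\delta m$ in total.
* The window adds at most $2\delta m$, by (4).

By induction, $W^{(1)}\le4\delta m$ for as long as all light steps after the window have $y^{(1)}\le0$.

If $m'\le m/2$, let $I$ be the block $Q(t+\ell,\lfloor3N/4\rfloor]$ of the first half. Otherwise let $I$ be the block $Q(0,N]$ of the second half. In both cases $|I|\ge N/8$.

By (2), every light step after the window, up to the end of $I$, has $B=S_s-m\le-m/10$. At each of these steps, the induction and (7) give $y^{(1)}\le-m/20$. The step therefore adds at most $\psi_i(x_3)\le0$. By (5),
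$$W^{(1)}\le4\delta m-3.1\,m\le-3m$$
at the end of $I$. Since $B\le1.01m$, $W^{(1)}$ does not increase afterwards. At the end of the list, $y^{(1)}\le-3m$.

We have shown that the zero of $U_v^{\alpha_1}$ is at most $-3G^*$, and that the zero of $U_v^{\alpha_2}$ is at least $3G^*$. Both maps are increasing, so the lemma follows. ∎

### B.3 Proof of Lemma 3

Let $p=U_+(0)$ and $q=-U_-(0)$. By reflection, assume $q\le p\le2G^*$.

By Lemma 1(a), an epoch that uses $\sigma_\pm$ and starts at $u\in[0,3p]$ has $|u_t|\le8G^*$ throughout. At its iterates, $f_i''\le f_i''(0)+\mu/10$. Hence, on $[0,3p]$,
$$U_\pm'\ge1-\alpha n\big(F''(0)+\mu/10\big)\ge\tfrac23.$$
It follows that
$$U_-([0,3p])\supseteq[-q,2p-q]\supseteq[0,p],\qquad U_+([0,3p])\supseteq[p,3p].$$
So every point of $[0,3p]$ has a preimage in $[0,3p]$ under one of the two maps. Take $K$ successive preimages of $0$. ∎

### B.4 Proof of Lemma 4

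The difference between the runs keeps its sign and does not grow. By reflection, assume that the other run lies above the reference run.

Throughout epoch $k$ the gap is at least $d_k$. A step on $f_i$ at the reference point $z$ therefore reduces it by at least
$$\alpha\int_0^{d_k}f_i''(z+s)\,ds\ge\alpha\big(\psi_i(d_k)-\mu d_k/10\big).$$
Summing over $i$ gives $d_{k-1}\ge(1+0.9\Lambda)d_k$. The first claim follows because $1+0.9\Lambda\ge e^{\min\{\Lambda,1\}/2}$.

If $L_Hd_{k-1}\le2\mu/5$, then $f_i''\ge f_i''(0)-\mu/2$ between the two runs. Hence
$$d_k\le d_{k-1}\exp\Big(-\alpha\sum_i\big(f_i''(0)-\mu/2\big)\Big)\le d_{k-1}e^{-\Lambda/2}.\qquad∎$$

## Appendix C: Proof of Theorem 3

Let all components equal $F$, where
$$F'(x)=\mu x+(L-\mu)\int_0^x\min\{1,(|s|-1)_+\}\,ds.$$
Assumptions 1–4 hold with $x^*=0$, $G^*=0$ and $L_H=L-\mu$. The permutations have no effect.

If $\alpha\le4/L$, then $\alpha\mu\le1/2$. The run from $1$ ends at $(1-\alpha\mu)^{nK}\ge e^{-8nK/\kappa}$.

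If $\alpha>4/L$, we use that $F'(x)/x\ge L/2$ for $|x|\ge3$. On this set $|x-\alpha F'(x)|\ge|x|$. The run from $3$ therefore always has absolute value at least $3$. ∎

## Appendix D: Proof of Theorem 4

Write $1-\alpha L=e^{-\beta}$ with $\beta>0$. A step on $f_i$ is
$$x\mapsto e^{-\beta}x+\alpha-\alpha n\mathbf 1_{\{i=1\}}.$$
Comparing the runs from $\pm D$ gives $\mathrm{Err}_D\ge De^{-\beta nK}$. This proves the theorem when $n\beta\le\log n$. From now on, assume $n\beta>\log n$.

### D.1 Step sizes that do not reach the minimizer

Number the steps backwards from $0$. The occurrences of $f_1$ have numbers $j_k\in\{nk,\dots,nk+n-1\}$, for $k=0,1,\dots$. For an infinite sequence $j$ of this form, define
$$\Phi_j(\beta)=n(1-e^{-\beta})\sum_{k\ge0}e^{-\beta j_k}.$$
Extend the sequence of a $K$-epoch run arbitrarily. Unrolling the recursion gives
$$x_n^K=\frac{1-\Phi_j(\beta)}{L}+O(e^{-\beta nK}),$$
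uniformly in $j$ and in $|x_0^1|\le D$.

Call $\beta$ *exceptional* if $\Phi_j(\beta)=1$ for some $j$. The sequences $j$ form a compact space, on which $\Phi_j(\beta)$ is continuous. So if $\beta$ is not exceptional, $\mathrm{Err}_D$ is bounded below by a positive constant for all large $K$. The bound $De^{-\beta nK}$ covers the remaining $K$.

### D.2 The exceptional set is null

It suffices to consider an interval $I=[b,1.2b]$ with $nb>\log n$. Suppose that $\Phi_j(\beta)=1$ for some $\beta\in I$.

Since $n\ge100$, we have $n(1-e^{-\beta})\ge4$. Hence $\beta j_0\ge\log4$, and so $j_0\ge1.15/b$. Throughout $I$,
$$(\log\Phi_j)'\le\frac1b-j_0\le-\frac{0.15}{b}.$$

Suppose that $j'$ shares its first $K$ entries with $j$, and that $\Phi_{j'}(\beta')=1$ with $\beta'\in I$. Then $|\Phi_j(\beta')-1|\le2ne^{-bnK}$. For large $K$, the derivative bound gives $|\beta-\beta'|\le27bn\,e^{-bnK}$.

The exceptional points of $I$ are thus covered by $n^K$ intervals of this length. Their total length tends to $0$, because $nb>\log n$. ∎

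## Appendix E: Proof of Theorem 5

Put $M=\max\{n,\kappa\}$ and $A=nG^*$. We need two more lemmas.

**Lemma 5 (One word contracts for all step sizes).** *Let $D\ge G^*/(2L)$ and $\Gamma=kM/(16\kappa^2)$. Suppose that $1/\Gamma\le\alpha_1L\le1/(100\kappa)$. There is a word $w$ of $k$ permutations such that, for every $\alpha\in[\alpha_1,1/(2L)]$, the runs from $x=-2D$ and $x=2D$ end within $5De^{-\alpha_1L\Gamma}$ of each other.*

**Lemma 6 (Steering two step sizes apart).** *Let $\alpha_2L\le1/2$, $\theta=\alpha_2n\mu\le1/2$ and $\alpha_1=\alpha_2/(100\kappa)$. Let $u^{(1)},u^{(2)}\in[-A,A]$ and $0<\varepsilon<1$. There is a word $v$ of at most $(4\log(1/\varepsilon)+25)/\theta$ permutations such that*
$$U_v^{\alpha_1}(u^{(1)})\,U_v^{\alpha_2}(u^{(2)})\le0\qquad\text{or}\qquad|U_v^{\alpha_2}(u^{(2)})|\le\varepsilon A.$$

### E.1 Deducing the theorem

Since $2D/\alpha\ge2G^*$, the permutation $\sigma_+$ preserves the interval $|x|\le2D$. This has two consequences. Using only $\sigma_+$ gives $\mathrm{Err}_D\le2D\le6D/e$, so each bound needs proof only when its exponent is at least $1$. Also, it suffices to find a word of *at most* $K$ permutations that works for all $|x_0^1|\le2D$, because we can put copies of $\sigma_+$ in front of it.

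Let $k=\lceil K/2\rceil$.

**The first bound.** Assume $K\ge6400\kappa^2$, and put $\varepsilon_0=e^{-K/(6400\kappa^2)}$. Take
$$\alpha_2=\frac1{2M\mu},\qquad\alpha_1=\frac{\alpha_2}{100\kappa}=\frac1{200ML}.$$
Then $\alpha_1L\Gamma\ge K/(6400\kappa^2)\ge1$. Let $w$ be the word from Lemma 5.

By Lemma 1(a), the points $u^{(j)}=U_w^{\alpha_j}(0)$ lie in $[-A,A]$. Apply Lemma 6 to them with $\varepsilon=\varepsilon_0/\kappa$. Since $1/\theta=2M/n\le2\kappa$, the word $v$ has length at most
$$2\kappa\Big(4\log\kappa+25+\frac K{1600\kappa^2}\Big)\le58\kappa^2+\frac K{800}\le\lfloor K/2\rfloor.$$

Consider the run from $0$ along $w$ followed by $v$. In the first alternative of Lemma 6, it ends at $0$ for some $\alpha\in[\alpha_1,\alpha_2]$, by the intermediate value theorem. In the second, take $\alpha=\alpha_2$. The run then ends within
$$\alpha_2\varepsilon A\le\varepsilon G^*/(2\mu)\le D\varepsilon_0$$
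of $0$. By Lemma 5 and monotonicity, every run from $[-2D,2D]$ ends within $5D\varepsilon_0$ of this one. The error is at most $6D\varepsilon_0$.

**The second bound.** Assume $nK\ge10^9\kappa^3$. Take $\alpha_2=1/(8L)$ and $\alpha_1=10^{-6}\alpha_2/\kappa$. Then
$$\alpha_1L\Gamma\ge\frac{nK}{10^9\kappa^3}\ge1,\qquad\alpha_1n\mu=\frac{n}{8\cdot10^6\kappa^2}\ge1000.$$
Start with the word $w$ from Lemma 5. If $G^*=0$, the run from $0$ stays at $0$, and we are done. Otherwise append
$$j=1+\Big\lceil\frac{\log(8\cdot10^6\kappa^2)}{\log1000}\Big\rceil\le5+\log\kappa$$
copies of $\sigma_+$. We have $(1+\alpha_1n\mu)^j\ge n$. By Lemma 1, for both step sizes the rescaled run from $0$ now lies in $[-G^*,3G^*]$.

Finally, append the word from Lemma 2, applied with $\mu_0=\mu$ and $L_0=L$. The total length is $k+j+2\le K$. For some $\alpha\in[\alpha_1,\alpha_2]$, the run from $0$ ends at $0$. Lemma 5 then gives the bound. ∎

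### E.2 Proof of Lemma 5

Fix $\alpha$ and draw $k$ independent uniform permutations. At each step, let $\eta\in[0,L]$ be the difference quotient, between the two runs, of the derivative $f_i'$ in use. The step multiplies their gap by $1-\alpha\eta$. Let $Y$ be the sum of $\eta/L$ over all steps. The final gap is at most $4De^{-\alpha LY}$.

Consider a step at which at most $n/(2\kappa)$ indices of the current epoch have been used, and condition on the past. The difference quotients of all $n$ derivatives between the current iterates sum to at least $n\mu$. The used indices contribute at most $n\mu/2$. Hence $\eta$ has conditional mean at least $\mu/2$. By convexity of the exponential,
$$\mathbb E\big[e^{-\eta/L}\mid\text{past}\big]\le1-\frac{1-e^{-1}}{2\kappa}\le e^{-1/(4\kappa)}.$$

Each epoch has $\lfloor n/(2\kappa)\rfloor+1\ge M/(2\kappa)$ such steps. At the other steps, $e^{-\eta/L}\le1$. Thus $\mathbb Ee^{-Y}\le e^{-2\Gamma}$, and Markov's inequality gives $\mathbb P(Y\le\Gamma)\le e^{-\Gamma}$.

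The hypotheses give $\Gamma\ge100\kappa$. Choose a grid of at most $e^{\Gamma/2}+1<e^\Gamma$ points in $[\alpha_1,1/(2L)]$, such that every point of this interval is within $e^{-\Gamma/2}/(2L)$ of the grid. By a union bound, some word has final gap at most $4De^{-\alpha_1L\Gamma}$ at all grid points.

It remains to pass from the grid to the interval. By Lemma 1(a), both runs satisfy $|x|\le2D+\alpha nG^*\le(n+2)D$. All gradients along them are therefore at most $5nLD$ in absolute value. Steps are 1-Lipschitz, so replacing $\alpha$ by $\alpha'$ moves each endpoint by at most $5n^2kLD|\alpha-\alpha'|$. Moving to the nearest grid point thus changes the gap by at most $5(nk)^2De^{-\Gamma/2}$.

Finally, $nk\le16\kappa^2\Gamma\le16\cdot10^{-4}\,\Gamma^3$. For $\Gamma\ge100$ this implies $5(nk)^2\le e^{\Gamma/4}$. The change in the gap is at most $De^{-\Gamma/4}\le De^{-\alpha_1L\Gamma}$. ∎

### E.3 Proof of Lemma 6

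If $G^*=0$, the empty word works. Otherwise $n\ge2$ and $A\ge2G^*$, so $U_\pm$ preserve $[-A,A]$. Define
$$J=\Big\lceil\frac{\log(1/\varepsilon)}{\log(1+\theta)}\Big\rceil,\qquad i=\Big\lceil\frac{\log3}{\log(1+\theta)}\Big\rceil,\qquad l=4i+5.$$
Since $\log(1+\theta)\ge0.8\,\theta$, we have $i\le2/\theta$, $l\le10.5/\theta$, and
$$3J+2l+i\le\frac{4\log(1/\varepsilon)+25}{\theta}.$$

Suppose that no word of length at most $3J+2l+i$ works. After every such word, the two runs then have the same nonzero sign, and the second run lies outside $[-\varepsilon A,\varepsilon A]$. By Lemma 1(b) for the second run, at most $J$ copies of $\sigma_-$ turn a positive sign into a negative one. Likewise, at most $J$ copies of $\sigma_+$ turn a negative sign into a positive one.

Let $p=U_+^{\alpha_1}(0)$ and $q=-U_-^{\alpha_1}(0)$. By reflection, assume $q\le p$.

Let $P_s^{(j)}$ be the $s$-th iterate of $0$ under $U_+^{\alpha_j}$. The increments of this sequence are nonnegative and nonincreasing, so
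$$P_{2l+1}^{(2)}\le3P_l^{(2)}.\tag{8}$$
With step size $\alpha_1$, every epoch map has difference quotients at least $1-\alpha_1nL=1-\theta/100$. Hence
$$P_{2l}^{(1)}-P_{l+1}^{(1)}\ge(l-1)\,p\,(1-\theta/100)^{2l}\ge2(i+1)p.\tag{9}$$

Apply $\sigma_-$ until the common sign is negative, and then apply $\sigma_+$ until it first becomes positive. This takes at most $2J$ epochs, and leaves run $j$ in $(0,P_1^{(j)}]$. Consider two continuations, with $l$ and with $2l$ further copies of $\sigma_+$. They end, respectively, at positive points
$$y^{(j)}\in[P_l^{(j)},P_{l+1}^{(j)}],\qquad z^{(j)}\in[P_{2l}^{(j)},P_{2l+1}^{(j)}].$$

In the second run, Lemma 1(b) and (8) give
$$(U_-^{\alpha_2})^{i}(z^{(2)})\le z^{(2)}/3\le y^{(2)}.\tag{10}$$

In the first run, every $u\le(2l+1)p$ satisfies
$$U_-^{\alpha_1}(u)\ge u-q-\frac{\theta}{100}u_+\ge u-2p.$$
We have $z^{(1)}\le(2l+1)p$, and $\sigma_-$ preserves this upper bound. So (9) gives
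$$(U_-^{\alpha_1})^{i+1}(z^{(1)})\ge y^{(1)}.\tag{11}$$

Let $s\in\{1,\dots,J\}$ be the number of copies of $\sigma_-$ after which the pair $(y^{(1)},y^{(2)})$ first becomes negative. Apply $i+s$ copies of $\sigma_-$ to the pair $(z^{(1)},z^{(2)})$. By (10), the second run ends at or below $(U_-^{\alpha_2})^s(y^{(2)})<0$. By (11), the first run ends at or above $(U_-^{\alpha_1})^{s-1}(y^{(1)})>0$.

The two signs differ after at most $3J+2l+i$ epochs, which is a contradiction. ∎
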